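# Free-Rider-Proof Privacy Contracts: Tight Error Floors for Federated Learning With a Public History and Per-Round Payments

Claude

*Autonomous unpublished manuscript*

***Abstract*— Pain-FL pays federated learning workers for their privacy loss, round by round, from a budget $B$. Its authors propose adding a defense against free-riders, who collect payments without using their data. We determine how much accuracy survives when payments must provide that defense. We assume nonnegative payments settled within each round, a hard budget, and a server with no data of its own. Let $d$ be the model dimension and $b=X^2B/c$, where $X$ is the mini-batch size and $c$ the lowest unit privacy cost. On two Bayesian quadratic problems, obedient workers of cost $c$ incur privacy error $2d/(bT)$ after $T$ rounds. We show that this decay stops when the server's knowledge is public. On the first problem, $M$ workers who send equally noisy Gaussian gradients can supply only $\Theta(\sqrt{d\ln M/M})$ rounds' worth of accuracy, for large even $M$, large $d/M$ and $16d\le b\le e^{d/2}$. On the second, with arbitrary randomizers and published uploads, the best error over any number of rounds is $\Theta(1/(b\ln b))$, for large $b$ and $d\ge\ln b$. The matching constructions use workers of cost $c$. The second floor follows from a general inequality: when uploads are published and datasets are independent given an unknown state, the total privacy cost that workers can be induced to bear is at most $B$ times the information revealed about that state.**

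***Index Terms*— Federated learning, differential privacy, contracts, free-riding, lower bounds.**

## I. Introduction

Federated learning (FL) keeps raw data on workers' devices, but uploaded gradients still leak information. Pain-FL, due to Sun et al. [1], compensates workers for this leakage. In each round, a worker signs a contract that fixes a zero-concentrated differential privacy (zCDP) level $\rho$ and a payment. She uploads a gradient with the corresponding Gaussian noise and bears a cost linear in $\rho$. The contracts are designed for budget feasibility (BF), individual rationality (IR) and incentive compatibility (IC).

A trusted app enforces the noise level in [1]. However, a worker can feed the app a dummy mini-batch, lose no privacy, and still be paid. The conclusion of [1] names a defense against such free-riders as future work.

The natural defense makes each payment depend on how well an upload agrees with the others. As training proceeds, the broadcast model lets a free-rider imitate honest uploads more and more closely. We quantify this effect by adding one constraint to those of [1], *free-rider-proofness* (FP), and optimizing over all nonnegative payment rules within the per-round budget.

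The contributions are as follows.

- *Limit of Gaussian Contracts:* Suppose that, as in Pain-FL, the server retains only a published average of Gaussian gradients. If no worker supplies more than a $1/n$ share of a round's total $\rho$, where $2\le n\le d$, then on one quadratic instance accuracy stops at $O(\sqrt{d\ln n/n})$ rounds' worth (Theorem 1). Spreading the work over more workers shortens the horizon.
- *Limit of Arbitrary Contracts:* If uploads are published and datasets are independent given the state, each nat revealed supports at most $B$ of privacy cost (Theorem 2). On a second quadratic instance, this caps all randomizers at $O(d\ln b)$ rounds' worth, for any number of workers (Theorem 3).
- *Limit of a Secretive Server:* On the second instance with fresh mini-batches, a server that keeps secret records still has average broadcast error $\Omega(T^{-1/2})$ (Theorem 4). Obedient workers give $O(T^{-1}\ln T)$.
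- *Matching Contracts:* Two constructions attain the floors of Theorems 1 and 3 up to absolute constants, logarithms included, in the ranges stated in the abstract (Theorems 5 and 6).

Section II reviews related work, and Sections III and IV give preliminaries and the model. Section V proves the lower bounds, and Section VI designs the matching contracts. Section VII compares the bounds, and Section VIII concludes.

## II. Related Work

One line of work buys privacy from agents who may misreport their costs but then use their data as agreed [1], [3], [4]. Statistical lower bounds for private FL likewise assume obedient clients [5], [6]. Our Lemma 3 is a Fisher information bound of the kind used there and in [7], and we claim no novelty for that technique.

Another line concerns unverifiable contributions. Free-rider attacks on FL were studied in [8], [9]. Paying for agreement comes from peer prediction [10], which was applied to private data in [11] and to FL in, for example, [12]. Hong and Duan [13] control FL clients' noise levels with unbounded penalties that balance the budget in expectation. The closest lower bound we know is by Wang, Ying and Zhang [14]. They determine, asymptotically in the population size, the least nonnegative expected payment that induces a given privacy level in one round with a binary state. Our bounds concern arbitrarily many adaptive rounds in $d$ dimensions under a hard budget.

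The idea that public information destroys the incentive to acquire more is due to Grossman and Stiglitz [15]; Burguet and Vives [16] study it in social learning. Tournaments go back to [17] and were combined with peer prediction in [18]. The proof of Lemma 2 is in the spirit of the cut-and-paste argument of [19]. To our knowledge, the inequality of Theorem 2 and the two tight floors are new.

## III. Preliminaries

### A. Learning Problem

An unknown state $\theta$ is drawn from a commonly known prior. Given $\theta$, the datasets of the $M$ workers are independent. Records lie in the unit ball of $\mathbb R^d$, and each dataset is partitioned into mini-batches of size $X$. Batches may be reused unless we say otherwise. Logarithms are natural.

We use the loss $\frac12\|w-z\|^2$ of a model $w$ on a record $z$, and two instances.

- **Instance G.** The state is $\mathcal N(0,I/4)$ conditioned on the ball $\|\theta\|\le\sqrt d$. Every record equals $\theta/\sqrt d$.
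- **Instance C.** The coordinates $\theta_i$ are independent with density $2\cos^2(\pi\theta_i)$ on $[-\frac12,\frac12]$. Given $\theta$, records are independent copies of $x/\sqrt d$, where $x\in\{\pm1\}^d$ has independent coordinates with means $\theta_i$.

Both instances satisfy Assumptions 1–3 of [1], with optimum $w^*=\theta/\sqrt d$. The *error* of an output $w$ is $\mathrm{Err}=\mathbb E\|w-w^*\|^2$, which is twice its expected optimality gap.

### B. Differential Privacy

A randomizer is $\rho$-zCDP [2] if its output laws on batches differing in one record have Rényi divergence at most $\alpha\rho$ at every order $\alpha>1$. Their Kullback–Leibler divergence is then at most $\rho$. The parameters add under composition, and $\varepsilon$-DP implies $(\varepsilon^2/2)$-zCDP [2].

For our loss, Pain-FL adds noise $\mathcal N(0,\frac{2}{X^2\rho}I)$ to the batch gradient. Worker $m$ bears cost $c_m\rho$. Throughout,
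$$c=\min_m c_m>0,\qquad b=X^2B/c .$$
If all $c_m=c$, Pain-FL sets $\rho=B/(Mc)$. With step size $1/t$, the model is the running mean of the noisy batch means. Obedient workers therefore give
$$\mathrm{Err}\le\frac{2d}{bT}+\frac1{XMT},\tag{1}$$
and the second term is absent on Instance G. We call an error of order $d/(bT)$ "$T$ rounds' worth" of accuracy.

### C. Analytic Tools

Write $h$ for differential entropy and $J(p)=\int\|\nabla p\|^2/p$.

*Fact 1 (Caffarelli [20]):* A law with density proportional to $e^{-\tau\|x\|^2/2-U(x)}$, with $U$ convex and possibly infinite, is the image of $\mathcal N(0,I)$ under a $\tau^{-1/2}$-Lipschitz map. Its covariance is consequently at most $I/\tau$.

*Fact 2 (Maximum entropy):* Every estimator $\hat\theta(Z)$ satisfies $\frac1d\mathbb E\|\hat\theta-\theta\|^2\ge e^{2h(\theta|Z)/d}/(2\pi e)$.

*Fact 3 (Stam [21]):* If $\sqrt p\in H^1(\mathbb R^d)$, then $h(p)\ge\frac d2\ln(2\pi e\,d/J(p))$. For $d=1$, it follows that $\mathrm{Var}(p)\ge1/J(p)$.

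On Instance C, let $F(\theta)$ be the trace of the Fisher information of a transcript. Its likelihood is a positive polynomial in $\theta$, so Fact 3 applies to the posterior. The posterior score is the prior score plus the likelihood score, and the latter has mean zero given $\theta$. Hence
$$\mathbb E\,J(\text{posterior})=4\pi^2d+\mathbb E F(\theta).\tag{2}$$

## IV. System Framework

The server has no data of its own. Let $H_t$ be the public history before the uploads of round $t$, including the server's coins. The round proceeds as follows.

1) Using $H_t$, the server assigns each worker a batch, a $\rho_{m,t}$-zCDP randomizer $A_m$, and a payment rule $r_m$. Idle workers have $\rho_{m,t}=0$.
2) Worker $m$ applies $A_m$ to her batch, with fresh randomness, and uploads the result $Z_m$.
3) She receives $r_m(Z_1,\dots,Z_M)\ge0$.
4) The server publishes a function of the uploads and discards the rest.

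The output is a function of $H_{T+1}$. We call such a protocol *open*, and *fully open* if all uploads are published. We omit the index $t$ when the round is fixed.

*Definition 1 (Gaussian Protocol):* An open protocol is *Gaussian* if it uses Pain-FL's randomizer and publishes either all uploads or a weighted average with weights determined by $H_t$. It is *$n$-balanced* if $\rho_m\le\frac1n\sum_k\rho_k$ for all $m$ in every round.

Pain-FL is Gaussian, because consecutive broadcast models reveal the average gradient. Every protocol is 1-balanced.

*Definition 2 (BF):* In every round, $\sum_m r_m\le B$ for all possible uploads.

*Definition 3 (FP):* In every round, for every worker $m$ and every fixed dummy batch $x^\circ$,
$$\mathbb E[r_m(Z_m,Z_{-m})\mid H_t]-c_m\rho_m\ \ge\ \mathbb E[r_m(A_m(x^\circ),Z_{-m})\mid H_t].\tag{3}$$

Like the constraints in [1], FP is imposed round by round. By averaging, (3) also holds for an independently drawn random dummy batch. FP implies IR because payments are nonnegative. With BF it gives
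$$c\sum\nolimits_m\rho_{m,t}\le B.\tag{4}$$

Our lower bounds let the server know every $c_m$, so they do not use IC. Our constructions offer a single contract per round, so IC is vacuous.

## V. Theoretical Analysis: Free-Riding Versus Convergence Performance

### A. Gaussian Contracts

Consider Instance G. Since the model is public, the upload of an active worker is equivalent to
$$Z_m=\theta+\xi_m/\sqrt{s_m},\qquad s_m=X^2\rho_m/(2d),\qquad \xi_m\sim\mathcal N(0,I).$$
Put $S=\sum_m s_m$. By (4), $S\le b/(2d)$.

The public posterior is always some $\mathcal N(\mu,I/\tau)$ conditioned on the ball. Its precision $\tau$ starts at 4 and grows by at most $S$ in a round.

*Lemma 1:* Fix a history with precision $\tau$, and let $p_m=\mathbb E[r_m\mid H_t]/B$. For every even $q\ge2$, BF and FP imply
$$c\rho_m\le\frac B\tau\sqrt{q(d+q)\,s_mS}\;p_m^{1-1/q}.$$

*Proof:* Assume $s_m>0$. By Fact 1, write $\theta=\psi(G)$ with $G$ standard Gaussian and $\psi$ a $\tau^{-1/2}$-Lipschitz map. Let $G'$ be an independent copy of $G$, and put $G^\lambda=\lambda G+\sqrt{1-\lambda^2}\,G'$. With $k$ ranging over active workers, define
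$$g(y,y')=\frac1B\,\mathbb E\,r_m\Big(y+\frac{\xi_m}{\sqrt{s_m}},\Big(y'+\frac{\xi_k}{\sqrt{s_k}}\Big)_{k\ne m}\Big),\qquad \phi(\lambda)=\mathbb E\,g(\psi(G^\lambda),\psi(G)).$$
Then $\phi(1)=p_m$. Also, $B\phi(0)$ is the payment of a free-rider who builds her batch from an independent posterior draw. By (3), it suffices to prove
$$\phi(1)-\phi(0)\le A\,\phi(1)^{1-1/q},\qquad A=\sqrt{q(d+q)s_mS}/\tau .\tag{5}$$
We may assume that $\psi$ is smooth, since mollification preserves the Lipschitz constant and (5) passes to the limit.

Write $\sum_{k\ne m}\sqrt{s_k}\,\xi_k=\sqrt{S-s_m}\,\xi'$, where $\xi'$ is standard Gaussian and independent of $\xi_m$. Differentiating the Gaussian densities gives
$$\partial_{y_i}\partial_{y'_j}g=\sqrt{s_m(S-s_m)}\;\mathbb E[(r_m/B)\,\xi_{m,i}\,\xi'_j].$$
The Gaussian interpolation formula states that $\frac{d}{d\lambda}\mathbb E f(G^\lambda,G)=\sum_i\mathbb E\,\partial_i\partial'_if(G^\lambda,G)$. Therefore
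$$\phi'(\lambda)=\sqrt{s_m(S-s_m)}\;\mathbb E[(r_m/B)W],\qquad W=\xi_m^{\top}D\psi(G^\lambda)D\psi(G)^{\top}\xi'.$$

Given everything except $\xi_m$, the variable $W$ is centered Gaussian with variance at most $\|\xi'\|^2/\tau^2$. Thus
$$\mathbb EW^q\le\tau^{-q}(q-1)!!\;d(d+2)\cdots(d+q-2)\le\tau^{-q}\big(q(d+q)\big)^{q/2}.$$
Since $0\le r_m/B\le1$, Hölder's inequality gives $\phi'\le A\phi^{1-1/q}$.

If $\phi(0)\ge\phi(1)$, then (5) is trivial. Otherwise, integrate up to the first $\lambda$ at which $\phi$ reaches $\phi(1)$. ∎

*Theorem 1:* Let $n\ge1$, let $q$ be the least even integer that is at least $\max\{2,\ln n\}$, and put
$$T_G=1+e\sqrt{q(d+q)/n}.$$
On Instance G, every $n$-balanced Gaussian protocol satisfying BF and FP has
$$\mathrm{Err}\ge\frac1{20+3(b/d)\min\{T,T_G\}}.$$

*Proof:* Consider a round with $S>0$. Put $\gamma_m=s_m/S\le1/n$ and $\kappa=b\sqrt{q(d+q)}/(2d\tau)$. Lemma 1 reads $\gamma_m^{1/2}\le\kappa p_m^{1-1/q}$. Multiplying by $\gamma_m^{1/2-1/q}\le n^{1/q-1/2}$ gives
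$$\gamma_m\le\big(\kappa n^{1/q-1/2}\big)^{q/(q-1)}p_m .$$
The $\gamma_m$ sum to 1, and the $p_m$ sum to at most 1. Hence $\kappa\ge n^{1/2-1/q}\ge\sqrt n/e$.

So a round can be active only while $\tau\le\frac b{2d}(T_G-1)$. Each round adds at most $b/(2d)$, so the final precision is at most
$$\bar\tau=4+\frac b{2d}\min\{T,T_G\}.$$

By the covariance bound in Fact 1, a round that raises the precision from $\tau$ to $\tau'$ reveals at most $\frac d2\ln(\tau'/\tau)$ nats about $\theta$. Thus $I(\theta;H_{T+1})\le\frac d2\ln(\bar\tau/4)$.

By Markov's inequality, $\mathcal N(0,I/4)$ gives the ball mass at least $3/4$. Bounding the prior density by its maximum yields $h(\theta)\ge\frac d2\ln(2\pi/4)+\ln\frac34$. Fact 2 now gives
$$\mathrm{Err}\ge\frac{(3/4)^{2/d}}{e\bar\tau}\ge\frac1{5\bar\tau}.\qquad∎$$

### B. Arbitrary Contracts

The next lemma bounds the incentives of all workers at once, with no dependence on their number.

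*Lemma 2:* Let $Z=(Z_1,\dots,Z_M)$ have independent components given $\theta$, with densities $f_m(\cdot|\theta)$. Let $P$ be the law of $Z$, and let $P^{(m)}$ be the law obtained by replacing $Z_m$ with an independent draw from its marginal. If $r_m\ge0$ and $\sum_mr_m\le B$, then
$$\sum_m\big(\mathbb E_Pr_m-\mathbb E_{P^{(m)}}r_m\big)\le B\big(1-e^{-I(\theta;Z)}\big).\tag{6}$$

*Proof:* Let $\Pi$ be the prior and $f=\prod_m f_m$. Then $P$ has density $p=\int f\,d\Pi$. Define $\beta(z)=\big(\int\sqrt{f(z|\theta)}\,d\Pi\big)^2$. The Cauchy–Schwarz inequality gives $\beta\le p$ and, for every $m$,
$$p^{(m)}(z)=\int f_m\,d\Pi\cdot\int\prod_{k\ne m}f_k\,d\Pi\ \ge\ \beta(z).$$
The left side of (6) is therefore at most $\int\sum_mr_m\,(p-\beta)\le B(1-\int\beta)$.

Let $\Pi_z$ be the posterior. By Jensen's inequality,
$$\frac{\beta(z)}{p(z)}=\Big(\mathbb E_{\Pi_z}\big[(d\Pi_z/d\Pi)^{-1/2}\big]\Big)^2\ge e^{-\mathrm{KL}(\Pi_z\|\Pi)}.$$
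Averaging over $z\sim P$ and applying Jensen's inequality again gives $\int\beta\ge e^{-I(\theta;Z)}$. ∎

Equality holds in (6) when $\theta$ is uniform on a finite set, two workers report it exactly, and each receives $B/2$ upon agreement.

*Theorem 2:* Take any prior, and any datasets that are independent given $\theta$, identically distributed or not. Every fully open protocol satisfying BF and FP has
$$\mathbb E\sum_{t=1}^T\sum_{m=1}^Mc_m\rho_{m,t}\le B\cdot I(\theta;H_{T+1}).$$

*Proof:* The likelihood of $H_t$ given the datasets is a product with one factor per worker. Hence the datasets, and so the uploads of round $t$, are independent given $(\theta,H_t)$. Densities exist because the output laws of a zCDP randomizer are mutually absolutely continuous.

Let worker $m$ draw her dummy batch from the conditional law of her real batch given $H_t$. The uploads then have law $P^{(m)}$. By (3) and Lemma 2, applied conditionally on $H_t$,
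$$\mathbb E\sum\nolimits_mc_m\rho_{m,t}\le B\,I(\theta;Z\mid H_t).$$
Sum over $t$ and use the chain rule. ∎

Theorem 2 bounds the privacy spent by the information revealed. We next bound the information by the privacy spent.

*Lemma 3:* On Instance C, the transcript of all uploads and server coins of any adaptive protocol satisfies
$$F(\theta)\le4X^2\,\mathbb E_\theta\sum\nolimits_{t,m}\rho_{m,t}.$$

*Proof:* Fix $\theta$ and call the transcript $Z$. Record $x_j$ has score $V_j$ with coordinates $(x_{ji}-\theta_i)/(1-\theta_i^2)$. The transcript has score $\sum_j\mathbb E[V_j\mid Z]$.

The likelihood of $Z$ given the data factors over batches, so batches remain independent given $Z$. Contributions of different batches to the score are therefore orthogonal. Applying Cauchy–Schwarz within each batch gives
$$F(\theta)\le X\sum_j\mathbb E\|\mathbb E[V_j\mid Z]\|^2\le\frac{16X}9\sum_j\mathbb E\|\mathbb E[x_j\mid Z]-\theta\|^2 .$$
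Divergence from a product law is at least the sum of the marginal divergences. Pinsker's inequality in each coordinate thus gives $\mathbb E\|\mathbb E[x_j\mid Z]-\theta\|^2\le2I(x_j;Z)$.

Let $x^{(j)}$ be the data with record $j$ replaced by a fixed record. By independence of the records,
$$I(x_j;Z)\le I(x_j;Z\mid x_{-j})\le\mathbb E\,\mathrm{KL}(P_{Z|x}\|P_{Z|x^{(j)}}).$$
By the chain rule and zCDP, the right side is at most the expected sum of $\rho_{m,t}$ over the uploads that use record $j$. Each upload uses $X$ records, and $32/9<4$. ∎

*Theorem 3:* Let $b\ge1$. On Instance C, every fully open protocol satisfying BF and FP has
$$\mathrm{Err}\ge\frac1{80+4(b/d)\min\{T,\ d\ln b\}}.$$

*Proof:* Put $R=\mathbb E\sum_{t,m}\rho_{m,t}$ and $\nu=40+4X^2R/d$. By (2) and Lemma 3, the posterior has $\mathbb EJ\le d\nu$. Fact 3, Jensen's inequality and Fact 2 give
$$h(\theta\mid H_{T+1})\ge\frac d2\ln\frac{2\pi e}\nu,\qquad \mathrm{Err}\ge\frac1\nu.\tag{7}$$
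By (4), $\nu\le40+4bT/d$.

The prior is supported on a cube of unit volume, so $h(\theta)\le0$. Theorem 2 and (7) then give $cR\le\frac{Bd}2\ln\frac{\nu}{2\pi e}$. Consequently,
$$\nu\le40+2b\ln\frac\nu4=40+2b\ln b+2b\ln\frac\nu{4b}\le40+2b\ln b+\frac\nu2 .$$
Hence $\nu\le80+4b\ln b$. ∎

### C. A Server With Secret Records

Now let the server keep all past uploads secret and base its contracts and payments on them. It broadcasts a model $w_t$ before round $t$. Condition (3) is imposed given what the worker has seen, which includes $w_t$ but not her current batch.

*Theorem 4:* On Instance C with each batch used at most once, every such protocol satisfying BF and FP has
$$\frac1T\sum_{t=1}^T\mathbb E\|w_t-w^*\|^2\ge\min\Big\{\frac1{80},\frac1{6b\sqrt T}\Big\}.$$

*Proof:* Put $\epsilon_t=\mathbb E\|w_t-w^*\|^2$ and $R_t=\sum_m\rho_{m,t}$. Let $\theta^\circ$ be the projection of $\sqrt d\,w_t$ onto the cube. A free-rider can sample a batch as if the state were $\theta^\circ$.

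Condition on $\theta$ and the server's records. Let $p$ be the density of the honest uploads, and $p'$ their density when worker $m$ free-rides in this way. Apply Lemma 3 to her single upload along the segment from $\theta^\circ$ to $\theta$. This gives
$$\|\sqrt p-\sqrt{p'}\|_2\le X\sqrt{\rho_m}\,\|\theta-\theta^\circ\|.$$
Since $p-p'\le2\sqrt p\,(\sqrt p-\sqrt{p'})$, she loses at most $2X\sqrt{\rho_m}\,\|\theta-\theta^\circ\|(\int r_m^2\,p)^{1/2}$ in payment.

Sum over $m$ using $\sum_m r_m^2\le B^2$, and take expectations. FP and Cauchy–Schwarz yield
$$c\,\mathbb ER_t\le2XB\sqrt{d\,\epsilon_t\,\mathbb ER_t},\qquad\text{so}\qquad X^2\,\mathbb ER_t\le4b^2d\,\epsilon_t .$$
Let $\Sigma=\sum_t\epsilon_t$. Inequality (7) holds for the server's full transcript, so each $\epsilon_t\ge1/(40+16b^2\Sigma)$. Thus $40\Sigma+16b^2\Sigma^2\ge T$, and one of the two terms is at least $T/2$. ∎

## VI. Design Details of Matching Contracts

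### A. A Tournament for Gaussian Contracts

Let $M=2k$ workers have cost $c$, and divide them into two teams of $k$. Every worker uses $\rho=B/(2Mc)$, which is half the Pain-FL level. Thus $s_m=s=b/(8kd)$ and $S=b/(4d)$.

In each round, let $\mathcal N(\mu,I/\tau)$ be the posterior before conditioning on the ball.

1) If this Gaussian gives the ball mass below $4/5$, the server stops.
2) Otherwise it computes $y_m=\sqrt s\,(Z_m-\mu)$ for every worker.
3) In each team, it pays $B/2$ to the worker whose $y_m$ makes the smallest angle with the sum of the other team's vectors.

All uploads are published. The output is the projection of the final $\mu/\sqrt d$ onto the unit ball.

*Theorem 5:* There is an absolute constant $M_0$ with the following property. If $M_0\le M=2k\le d$, $b\ge16d$ and $1\le T\le\frac1{120}\sqrt{d\ln k/k}$, then on Instance G this $M$-balanced Gaussian protocol satisfies BF and FP, and
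$$\mathrm{Err}\le\frac{6d}{bT}+27e^{-4d/5}.$$

*Proof:* BF is immediate. When all workers are honest, each wins with probability $1/k$ by symmetry. We bound a free-rider's winning probability, first under the unconditioned law $\theta\sim\mathcal N(\mu,I/\tau)$. Put $L=\sqrt{\ln k}$.

Let $u$ be the direction of the other team's sum. Given that sum, her $k-1$ honest teammates have
$$y_j=\delta u+\alpha G+\xi_j,\qquad\alpha^2=\frac s{\tau+ks}\le\frac1k,$$
where $G$ and the $\xi_j$ are independent standard Gaussians. Here $\delta\ge0$, and $\delta^2$ is distributed as $\frac{ks^2}{\tau(\tau+ks)}\chi_d^2$. Since $S\ge4$, we have $\tau+ks\le2TS=4Tks$. So whenever this $\chi^2_d$ variable is at least $d/4$,
$$\delta\ge\frac{\sqrt{d/k}}{8T}\ge\frac{15}L .$$

The honest vectors have a jointly rotation-invariant law, and the free-rider's vector is independent of them. Without changing the joint law of the angles, we may therefore replace her vector by an independent standard Gaussian $\xi_0$.

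Take $u$ as the first axis. The cotangents of the angles are
$$\xi_{0,1}/D_0\qquad\text{and}\qquad(\delta+\alpha G_1+\xi_{j,1})/D_j,$$
where $D_0\sim\chi_{d-1}$ and $D_j\sim\sqrt{1+\alpha^2}\,\chi_{d-1}$. Let $\zeta$ be the largest $\xi_{j,1}$ among her teammates. Standard Gaussian tail bounds give the following failure probabilities.

| Event | Failure probability |
|---|---|
| $\delta\ge15/L$ | $e^{-\Omega(d)}$ |
| $\lvert\alpha G_1\rvert\le1/L$ | $2e^{-k/(2L^2)}$ |
| $D_0$ and all $D_j$ lie in $(1\pm L^{-2})\sqrt d$ | $2k\,e^{-\Omega(d/L^4)}$ |
| $L\le\zeta\le3L$ | $\exp(-k^{1/2-o(1)})+k^{-7/2}$ |

Their sum is $o(1/k)$, uniformly over $d\ge k$. When all four events hold and $L\ge2$, the free-rider wins only if
$$\xi_{0,1}\ge(\zeta+14/L)(1-2L^{-2})\ge\zeta+1/L .$$
The Gaussian tail $\bar\Phi$ satisfies $\bar\Phi(x+1/L)\le e^{-1}\bar\Phi(x)$ for $x\ge L$. Moreover, $\mathbb E\bar\Phi(\zeta)=1/k$ by symmetry. She therefore wins with probability at most $1/(ek)+o(1/k)$, which is at most $2/(5k)$ for large $M_0$.

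In an active round, conditioning on the ball multiplies this probability by at most $5/4$. Free-riding thus lowers her expected payment by at least $\frac B2\cdot\frac1{2k}=c\rho$. This proves FP.

To bound the error, run the protocol under the unconditioned prior. The posterior mass outside the ball is a nonnegative martingale with initial value
$$\eta=\Pr(\chi_d^2>4d)\le(4e^{-3})^{d/2}\le e^{-4d/5}.$$
The server therefore stops early with probability at most $5\eta$. For $\theta$ in the ball, the squared error is then at most 4. Runs that do not stop contribute at most $1/(TS)$. Conditioning the prior on the ball costs a factor of at most $4/3$. Hence $\mathrm{Err}\le\frac43\big(\frac{4d}{bT}+20\eta\big)$. ∎

### B. Contracts That Attain the General Floor

Theorem 2 suggests treating the uncertainty in each coordinate as a resource. We reveal one coordinate slowly, and use the resulting incentive to pay for information about the previous coordinate.

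Let $b\ge512$ and $a=\sqrt{128/b}\le\frac12$. Let $\bar x_i$ be the batch mean of coordinate $i$, after records are scaled by $\sqrt d$ and clipped coordinatewise to $[-1,1]$. For $0\le\alpha\le\frac12$, let $\mathrm{Bit}(i,\alpha)$ be a random sign with mean $\alpha\bar x_i$.

Its output probabilities are at least $\frac14$, and they change by at most $\alpha/X$ between neighboring batches. It is therefore $(4\alpha/X)$-DP and $(8\alpha^2/X^2)$-zCDP.

Two workers run phases $i=1,\dots,d$, each of $N=\lceil a^{-4}\rceil$ rounds. In a round of phase $i$, let $\mu$ and $v\le\frac14$ be the public posterior mean and variance of $\theta_i$. If $v<a^2$, the round is idle. Otherwise each worker takes a fresh batch, and:

1) She uploads an *audit bit* $Y_m=\mathrm{Bit}(i,a)$.
2) If $i\ge2$, she also uploads a *payload bit* $Y'_m=\mathrm{Bit}(i-1,\sqrt v)$.
3) She receives $\frac B4+\frac B8(Y_1-a\mu)(Y_2-a\mu)$.

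All uploads are published.

*Theorem 6:* Let $b\ge512$, and let two workers of cost $c$ each hold $dN$ batches. On Instance C, this fully open protocol satisfies BF and FP. After $T=dN=O(db^2)$ rounds, it has an output with
$$\mathrm{Err}\le C\Big(\frac1{b\ln b}+\frac1{bd}\Big),$$
where $C$ is an absolute constant.

*Proof:* Since $|Y_m-a\mu|\le\frac54$, payments lie in $[0,B/2]$. An honest worker expects $B/4+Ba^2v/8$. A free-rider expects $B/4$, since her bit is independent of her partner's centered bit. The privacy cost is at most
$$8c(a^2+v)/X^2\le16Bv/b=Ba^2v/8 .$$
Thus BF and FP hold.

The likelihood factors over coordinates. During phase $i$, the posterior of $\theta_i$ therefore depends only on that phase's audit bits. The pairs consisting of $\theta_i$ and its audit bits are independent across $i$.

*Audit estimate.* Let $\tilde\theta_i$ be the posterior mean at the end of phase $i$. If the phase has an idle round, its final variance is below $a^2$. Otherwise its posterior is the one given $2N$ audit bits. Comparison with the sample mean bounds the expected variance of that posterior by $1/(2Na^2)$. Hence
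$$\mathbb E(\tilde\theta_i-\theta_i)^2\le\tfrac32a^2.\tag{8}$$

*Payload estimate.* Fix $i\ge2$, and let $v_t$ be the variance after $t$ rounds of phase $i$. Each audit bit has Fisher information $a^2/(1-a^2\theta_i^2)\le\frac32a^2$. Fact 3 and the one-dimensional case of (2) give
$$\mathbb E[1/v_t]\le j_t:=40+3a^2t .$$
Let $N_0=\lceil a^{-3}\rceil\le N$, and let $\mathcal G$ be the event that the first $N_0$ rounds are active. The variance stays constant once a round is idle. Markov's inequality therefore gives
$$\Pr(\mathcal G^c)=\Pr(v_{N_0-1}<a^2)\le a^2j_{N_0-1}\le23a.$$

Put $\Lambda=\sum_{t=0}^{N_0-1}1/j_t$. Comparison with an integral gives $\Lambda\ge\frac1{3a^2}\ln(1+\frac3{40a})$. On $\mathcal G$, estimate $\theta_{i-1}$ by
$$\hat\theta_{i-1}=\sum_{t=0}^{N_0-1}\frac1{\Lambda j_t}\cdot\frac{Y'_{1,t}+Y'_{2,t}}{2\sqrt{v_t}},$$
where $Y'_{m,t}$ is the payload bit sent at variance $v_t$.

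Given $\theta$ and the past, the last fraction in an active round has mean $\theta_{i-1}$ and variance at most $1/(2v_t)$. On $\mathcal G$, the estimation error thus equals a sum of martingale differences, taken to be zero in idle rounds. This sum has second moment at most
$$\sum_t\frac{j_t}{2\Lambda^2j_t^2}=\frac1{2\Lambda}.$$

On $\mathcal G^c$, use $\hat\theta_{i-1}=\tilde\theta_{i-1}$, whose error is independent of $\mathcal G$. By (8),
$$\mathbb E(\hat\theta_{i-1}-\theta_{i-1})^2\le\frac{3a^2}{2\ln(1+3/(40a))}+35a^3=O\Big(\frac1{b\ln b}\Big).$$
For the last coordinate, use $\hat\theta_d=\tilde\theta_d$, whose squared error has mean $O(1/b)$. Output $\hat\theta/\sqrt d$ and average over coordinates. ∎

## VII. Performance Comparison

The table gives the infimum of the error over all numbers of rounds, for workers of cost $c$ with enough data.

| Protocol class | Instance | Range | Best error | Source |
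|---|---|---|---|---|
| Pain-FL, obedient workers | G, C | all | $0$ | (1) |
| FP, $M$-balanced Gaussian | G | even $M\ge M_0$, $d\ge10^4M$, $16d\le b\le e^{d/2}$ | $\Theta\big(\frac1b\sqrt{dM/\ln M}\big)$ | Theorems 1, 5 |
| FP, fully open | C | $M\ge2$, $b\ge512$, $d\ge\ln b$ | $\Theta\big(\frac1{b\ln b}\big)$ | Theorems 3, 6 |

Theorem 1 is informative at the sizes used in [1]. Logistic regression on MNIST has $d=7850$, and the experiments there have $M=100$ and costs in $[20,100]$. The complete-information menu has $\rho_m\propto c_m^{-1/2}$, so it is 44-balanced. Then $q=4$ and $T_G<74$, for every budget. This figure concerns Instance G at those sizes and is not a measurement on MNIST.

## VIII. Conclusion

Adding free-rider-proofness to per-round privacy contracts with a public history turns a $1/T$ error decay into a floor. On two quadratic instances and in the stated ranges, we determined that floor up to constants, for balanced Gaussian contracts and for arbitrary fully open contracts. Improving on these orders requires leaving the model, for example through deferred payments, fines, authenticated data or secret records. Theorem 4 limits what secret records can do for the broadcast models.

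The lower bounds use only the dummy-batch deviation, so they also hold under any stronger per-round incentive requirement. The constructions use the prior and the trusted app, and they are proved to deter only that unilateral deviation. Whether the same errors are attainable against workers who falsify part of a batch remains open.
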